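# Limits of Tracing Equilibrium in Dynamic Markets via Price Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prices that react to past demand lag behind a market that keeps changing. Cheung, Hoefer and Nakhe bounded this lag for tatonnement in Fisher markets with CES substitutes. If budgets move by a total of $\Delta$ per round, the misspending (the value of all excess demand and excess supply) is eventually at most a constant times $\Delta$. This leaves open how far a better rule can lower the constant, and whether such a constant exists for all CES utilities.

We answer both questions in the worst case over markets of unbounded size. Our lower bounds hold for every pricing policy that knows the initial market and afterwards observes only aggregate demand, even a centralized and randomized one. Let $\rho$ be the common CES parameter. For $0<|\rho|<1$, no constant below $1/(1-|\rho|)$ is possible, even against an oblivious adversary. Tatonnement, started at equilibrium, attains this constant in the limit of small relative changes per round, and our instances lie in that regime. For $\rho\le-1$, no constant exists. For $\rho<-1$, an adversary that sees the posted prices can force misspending $\Delta\cdot\exp(\Omega(\sqrt{\log(B/\Delta)}))$ infinitely often, where $B$ is the total budget.

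## 1 Introduction

In a Fisher market, buyers spend their budgets on divisible goods, and equilibrium prices make demand equal to supply. Sellers can look for these prices by *tatonnement*: each one moves its own price in the direction of its own excess demand. When budgets change from round to round, this search never ends. The quality of a pricing rule is then measured by how nearly it keeps the market cleared.

Cheung, Hoefer and Nakhe [1] studied this question for utilities with constant elasticity of substitution (CES). Their main measure is the *misspending*, the sum over all goods of price times absolute excess demand. For substitutes, a tatonnement step removes a $\delta$-fraction of the misspending, and a budget change of total size $\Delta$ adds at most $\Delta$. The long-run misspending is therefore at most $\Delta/\delta$. For general CES utilities they bound a convex potential instead, which says less directly how well the market clears.

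There is reason to hope for more. Tatonnement uses neither memory nor coordination. Moreover, at equilibrium the Hessian of the convex potential, after a diagonal scaling, has its eigenvalues between $1$ and $1/(1-\rho)$. Experience with time-varying convex optimization then suggests a constant of order $(1-\rho)^{-1/2}$ for strong substitutes, and a finite constant for every fixed $\rho<0$. We show that both expectations are false.

**Contribution and Outline.** We allow any policy that knows the initial market and sees the exact aggregate demand at each price vector it posts. Utilities and supplies are fixed and public, and only budgets change. Section 2 gives the model and a sharp form of the upper bound. For $0<|\rho|<1$, tatonnement started at equilibrium keeps the misspending below $(1+o(1))\Delta/(1-|\rho|)$, where the error term vanishes with the relative change of demand per round.

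Section 3 constructs markets in which a price correction on one good calls for a correction on the next good, of $\rho$ times the value. In Section 4 we hide the order of the goods behind small random budget changes. This gives an oblivious adversary that forces expected misspending $(1-o(1))\Delta/(1-|\rho|)$ in *every* sufficiently late round. Thus, under small relative changes, tatonnement is optimal among all policies, including the leading constant. For $\rho=-1$ the same construction defeats every constant.

Section 5 treats $\rho<-1$, where corrections grow as they travel. We use this growth to make the policy explore a binary tree one branch at a time. The resulting bound $\Delta\cdot\exp(\Omega(\sqrt{\log(B/\Delta)}))$ rules out even a polylogarithmic factor. This adversary sees the posted prices. Against a deterministic policy, it can be replaced by a fixed sequence of markets.

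The hard markets are very large, and the values of their goods are widely spread. Our results limit guarantees that are uniform over markets, and they do not exclude better ones for small markets. We do not have a matching upper bound for $\rho<-1$.

**Related Work.** Fast convergence of discrete tatonnement and its analysis via misspending go back to Cole and Fleischer [2] and Cole, Fleischer and Rastogi [3]. The former also give a lower bound on static convergence time for a restricted class of local rules. Cheung, Cole and Rastogi [4] extend the analysis to $-1<\rho\le0$. Our upper bound follows these works and only sharpens the constant. The value $\rho=-1$ is the limit of the analysis in [4], and our results show that it is a limit for every policy. The convex potential is due to Cheung, Cole and Devanur [5], and Cole and Tao [6] prove further upper bounds for dynamic markets. Chen, Jiang and So [7] accelerate price adjustment in static linear and quasi-linear markets.

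The closest lower bound on tracking that we know is by Madden, Becker and Dall'Anese [8]. For strongly convex functions on a Hilbert space, and methods that move in the span of past gradients, they show that the optimal tracking error is proportional to the square root of the condition number. Our bounds concern an $\ell_1$ measure, hold in finite CES markets, and need no span assumption. The induction in Section 4 is modeled on pointer-chasing arguments [9]. The adversary in Section 5 is a resisting oracle in the sense of Nemirovski and Yudin [10].

## 2 Preliminaries

**Fisher Markets with CES Utilities.** A market $\mathcal M$ has goods $j$ with supplies $w_j>0$ and buyers $i$ with budgets $b_i\ge0$. Buyer $i$ has utility $(\sum_j a_{ij}x_{ij}^\rho)^{1/\rho}$, where $a_{ij}\ge0$, $\rho<1$ and $\rho\ne0$. Put $c=\rho/(\rho-1)<1$ and $\alpha_{ij}=a_{ij}^{1-c}$. At positive prices $\mathbf p$, buyer $i$ spends
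$$b_i\cdot\frac{\alpha_{ij}p_j^c}{\sum_k\alpha_{ik}p_k^c}$$
on good $j$. Let $S_j(\mathcal M,\mathbf p)$ be the total spending on $j$, and let $z_j=S_j/p_j-w_j$ be its excess demand. The *excess spending* is $e_j=p_jz_j$, and the *misspending* is $\Phi(\mathcal M,\mathbf p)=\|\mathbf e\|_1$.

**Dynamic Markets.** A sequence $\mathcal M^0,\mathcal M^1,\dots$ has *drift* $\Delta$ if its markets differ only in their budgets and $\|\mathbf b^t-\mathbf b^{t-1}\|_1\le\Delta$ for all $t$. It is *$\eta$-gentle* if
$$|S_j(\mathcal M^t,\mathbf p)-S_j(\mathcal M^{t-1},\mathbf p)|\le\eta\cdot S_j(\mathcal M^{t-1},\mathbf p)\qquad\text{for all }t,j,\mathbf p.$$
This holds, for instance, if no budget changes by more than an $\eta$-fraction per round. We write $B$ for the total budget of $\mathcal M^0$. The initial prices $\mathbf p^0$ are positive and clear $\mathcal M^0$.

**Policies and Adversaries.** A *policy* knows $\mathcal M^0$, $\Delta$ and the strategy of the adversary. In round $t$ it posts positive prices $\mathbf p^t$, given by any measurable function of its observations and its private coins. It then observes $\mathbf S(\mathcal M^t,\mathbf p^t)$, or equivalently the aggregate demand.

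An *oblivious* adversary draws the whole sequence in advance. An *adaptive* adversary chooses $\mathcal M^t$ after seeing $\mathbf p^t$, which is the order of events in [1]. Tatonnement is the policy
$$p_j^{t+1}=p_j^t\cdot\big(1+\lambda\min\{z_j^t/w_j,\,1\}\big).$$

**Proposition 1.** *Let $0<|\rho|<\beta<1$. There is $\eta=\eta(\rho,\beta)>0$ such that, on every $\eta$-gentle sequence with drift $\Delta$, tatonnement with $\lambda=1-\rho$ satisfies $\Phi(\mathcal M^t,\mathbf p^t)\le\Delta/(1-\beta)$ for all $t$.*

The proof is in Appendix A.1. Throughout, constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\rho$, and $\log$ has base 2.

## 3 Forest Markets and Misspending

**Forest Markets.** A *template* is a finite rooted forest $F$ with a *share* $\mu_v\in(0,1]$ at each non-root $v$. The shares of the children of any non-leaf sum to 1. Write $v^-$ for the parent of $v$ and $d(v)$ for its depth. Let $Q$ be a parameter, always at least a sufficiently large constant depending on $\rho$. Put
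$$\omega_v=Q^{2d(v)+2},\qquad w_v=(1+4/Q)\,\omega_v,\qquad \kappa_v=\mu_v\,\omega_{v^-},\qquad W=\sum_v w_v,$$
with $\kappa_v=0$ for roots. The *forest market* has a good $v$ of supply $w_v$ for each vertex, and two kinds of buyers.

- Each non-root $v$ has a *link buyer* with budget $\kappa_v(1+Q)^2/Q$. She wants only $v^-$ and $v$, with coefficients $\alpha$ in the ratio $1:Q$. At unit prices she spends $(1+1/Q)\kappa_v$ on $v^-$ and $(1+Q)\kappa_v$ on $v$.
- Each good has a *captive buyer*, who wants only that good. Her budget is chosen so that unit prices clear the market.

At unit prices, link buyers spend at most $(1+3/Q)\omega_v$ on good $v$. Hence every captive budget is at least $\omega_v/Q\ge2$.

A *shock* is a vector $\mathbf s$ supported on the roots. Adding $\varepsilon\mathbf s$ to the captive budgets changes the excess spending from $\mathbf e(\mathbf p)$ to $\mathbf e(\mathbf p)+\varepsilon\mathbf s$. The next lemma bounds the resulting misspending from below at all prices, including those far from equilibrium.

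**Lemma 2.** *There are scales $D_v=\Theta(\omega_v)$ and gains $g_v=(1+O(1/Q))\rho\mu_v$ with the following property. Define*
$$\operatorname{cost}(\mathbf Y,\mathbf s)=\sum_{v\text{ root}}|Y_v-s_v|+\sum_{v\text{ non-root}}|Y_v-g_vY_{v^-}|.$$
*Let $\theta\ge\|\mathbf s\|_1$ and $\varepsilon>0$ satisfy $\varepsilon\theta\le1/(QW^2)$. For any positive prices $\mathbf p$, put $Y_v=D_v(p_v-1)/\varepsilon$. Then*
$$\|\mathbf e(\mathbf p)+\varepsilon\mathbf s\|_1\ \ge\ \varepsilon\big(\min\{\operatorname{cost}(\mathbf Y,\mathbf s),\theta\}-O(\theta/Q)\big).$$

The proof is in Appendix A.2. We record one consequence for $|\rho|\le1$. Let $v_0,\dots,v_k$ be a path from a root, with all shares 1, $k\le Q$ and $|s_{v_0}|\le1$. By telescoping, $Y_{v_k}-g_{v_1}\cdots g_{v_k}s_{v_0}$ is a linear combination of the differences that the path contributes to the cost. The coefficients $g_{v_{i+1}}\cdots g_{v_k}$ have absolute value at most $1+O(k/Q)$. So the path contributes at least
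$$(1-O(k/Q))\cdot|Y_{v_k}-\rho^ks_{v_0}|-O(k/Q).\tag{1}$$

**Replicated Markets.** For an integer $N$, the *replicated market* has goods $(v,a)$ of supply $w_v$, for $v\in F$ and $a\in[N]$. Each good has a captive buyer with budget $w_v$. For every non-root $v$ and every pair of goods $(v^-,a)$, $(v,a')$, there is a copy of link buyer $v$ with budget zero.

To *fund* such a buyer, we give her the budget of link buyer $v$ and deduct her spending at unit prices from the two captive buyers concerned. In this way the adversary can build forest markets by changing only budgets.

## 4 Substitutes and Mild Complements

**Theorem 3.** *Let $-1\le\rho<1$, $\rho\ne0$, $\eta>0$ and $\Lambda<\sum_{k\ge0}|\rho|^k$. There are a market $\mathcal M^0$, numbers $\Delta>0$ and $t_0$, and an oblivious adversary producing $\eta$-gentle sequences with drift $\Delta$, such that every policy has*
$$\mathbb E\,\Phi(\mathcal M^t,\mathbf p^t)\ge\Lambda\Delta\qquad\text{for all }t\ge t_0.$$

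For $|\rho|<1$ this matches Proposition 1. The proof sends random signs along $N$ paths whose consecutive goods are matched at random. A matching takes about $N\log N$ bits to describe, and the policy will learn only a number of bits linear in $N$. The next lemma shows that this is too little to predict where the signs go. Here $H$ is entropy and $(\pi\sigma)_{\pi(a)}=\sigma_a$.

**Lemma 4.** *Let $\pi$ be a random permutation of $[N]$, and let $\sigma\in\{\pm1\}^N$ be independent of $\pi$. For every integer $q\ge1$,*
$$H(\pi\sigma\mid\sigma)\ \ge\ H(\sigma)-\frac{\log N!-H(\pi)+2^q\log(N+1)}{q}.$$

The proof is in Appendix A.3.

*Proof of Theorem 3.* Fix $K\ge2$ with $\sum_{k<K}|\rho|^k>\Lambda$. The other parameters are chosen in this order: $Q$ large, $\varepsilon\le1/(2QW^2)$ small, $\nu>0$ small, an integer $R\ge K$ large, and an even integer $N$ large. The notation $o(\cdot)$ refers to $N\to\infty$.

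**The adversary.** A *block* is the replicated market of a path with vertices $0,\dots,K-1$. Permutations $\pi_1,\dots,\pi_{K-1}$ *wire* the block by funding the buyers between $(k-1,a)$ and $(k,\pi_k(a))$, for all $k$ and $a$. A wired block consists of $N$ disjoint copies of the forest market.

Each block also has a vector $\sigma\in\{\pm1\}^N$, initially all ones, and $\varepsilon\sigma_a$ is added to the captive budget of $(0,a)$. To *shock* the block means to flip a uniformly random set of $N/2$ signs.

The market consists of four groups of $K$ blocks, all initially unwired. Time is divided into epochs of $R$ rounds. Each group repeats the following cycle of four epochs, and the groups start one epoch apart.

1. Draw fresh independent uniform permutations for each block. Move the budgets linearly from unwired to wired.
2. In each round $t$, shock the block with number $t\bmod K$.
3. Remain wired.
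4. Move the budgets linearly back to unwired.

In each round of its cycle, each permutation $\pi_k$ also receives a fresh *noise vector*, uniform on $[0,\nu]^{2N}$. For that round only, it is added to the captive budgets on levels $k-1$ and $k$ of the block.

At most one block is shocked per round, so the sequence has drift
$$\Delta=N\big(\varepsilon+O(KW/R+K^2\nu)\big).\tag{2}$$
At any fixed prices, the spending on a good is at least 1 and changes by at most $2\varepsilon+2\nu+W/R$ per round. Thus the sequence is $\eta$-gentle.

**What the policy learns.** Fix the coins of the policy. The *message* of $\pi_k$ in round $t$ is the vector of amounts that its link buyers spend on the $2N$ goods of levels $k-1$ and $k$, plus its noise vector. Let $\mathcal H_t$ consist of all messages and sign vectors up to round $t$. Apart from signs and noise, the captive budgets are deterministic. Hence $\mathcal H_t$ determines all observations so far, and therefore $\mathbf p^{t+1}$.

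Given $\mathcal H_{t-1}$, a message of round $t$ depends only on its own permutation and its own noise, and the sign flips are independent of both. The likelihood of a history is therefore a product of factors, each involving at most one permutation. It follows that *the permutations are independent given $\mathcal H_t$*.

In particular, given the past, only the message of $\pi$ carries new information about $\pi$. This message lies in $[0,W+\nu]^{2N}$. Given $\pi$ and the past, it is uniform on a cube of side $\nu$. So it carries at most $2N\log(1+W/\nu)$ bits about $\pi$. A cycle has $4R$ rounds, and the chain rule gives
$$H(\pi\mid\mathcal H_t)\ge\log N!-\Gamma N,\qquad\text{where }\Gamma=8R\log(1+W/\nu).\tag{3}$$
Note that $\Gamma$ does not depend on $N$.

**Signs travel one level per round.** Consider a block shocked in round $t$. Let $\sigma^0$ be its new sign vector and let $\sigma^k=\pi_k\sigma^{k-1}$. We claim that
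$$H(\sigma^k\mid\mathcal H_{t+k-1})\ge N-o(N)\qquad\text{for }0\le k<K.\tag{4}$$
For $k=0$ the entropy is $\log\binom N{N/2}$.

For $k\ge1$, write $\mathcal H=\mathcal H_{t+k-2}$. Let $\mathcal G$ consist of $\mathcal H$ and the message of $\pi_k$ in round $t+k-1$. Let $U$ consist of the other messages and the signs of that round, together with all other permutations drawn so far. Given $\mathcal H$, the variable $U$ is independent of the pair formed by $\pi_k$ and its message. Moreover, $(\mathcal H,U)$ determines $\sigma^{k-1}$, and $(\mathcal G,U)$ determines $\mathcal H_{t+k-1}$.

Apply Lemma 4 conditionally on $\mathcal G$, average, and use (3). This gives
$$\begin{aligned}H(\sigma^k\mid\mathcal H_{t+k-1})&\ge H(\sigma^k\mid\mathcal G,U)=H(\pi_k\sigma^{k-1}\mid\mathcal G,\sigma^{k-1})\\&\ge H(\sigma^{k-1}\mid\mathcal G)-\frac{\Gamma N+2^q\log(N+1)}q.\end{aligned}$$
By the same independence, $H(\sigma^{k-1}\mid\mathcal G)=H(\sigma^{k-1}\mid\mathcal H)$. With $q=\lfloor\frac12\log N\rfloor$ the loss is $o(N)$, which proves (4) by induction.

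Let $\beta_a=|\mathbb E[\sigma_a^k\mid\mathcal H_{t+k-1}]|$. A sign with mean $\pm\beta$ has entropy at most $1-\beta^2/2$. So (4), subadditivity of entropy and Cauchy–Schwarz give $\sum_a\mathbb E\beta_a=o(N)$.

**Misspending.** In round $t+k$ the block is still wired and has not been shocked again. The copy of the forest market through good $(k,a)$ has shock $\sigma_a^k$. The scaled price $Y_a=D_k(p^{t+k}_{(k,a)}-1)/\varepsilon$ is determined by $\mathcal H_{t+k-1}$. By Lemma 2 with $\theta=2$ and by (1), the misspending in this copy is at least
$$\varepsilon\big(\min\{|Y_a-\rho^k\sigma_a^k|,2\}-O(K/Q)\big)-2K\nu.$$
The values of the minimum for $\sigma^k_a=1$ and $\sigma^k_a=-1$ sum to at least $2|\rho|^k$. Each sign has conditional probability at least $(1-\beta_a)/2$. So the conditional expectation of the minimum is at least $(1-\beta_a)|\rho|^k$.

In any round after $t_0=R+K$, the last $K$ shocks have ages $0,\dots,K-1$ and lie in distinct blocks. Summing over these blocks and their copies yields
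$$\mathbb E\,\Phi\ge N\varepsilon\Big(\sum_{k<K}|\rho|^k-O(K^2/Q)-O(K^2\nu/\varepsilon)-o(1)\Big).$$
By (2) and the order in which the parameters were chosen, this is at least $\Lambda\Delta$. ∎

## 5 Strong Complements

**Theorem 5.** *For every $\rho<-1$ there is $c_\rho>0$ such that the following holds for every $\eta>0$ and all sufficiently large $X$. There are a market $\mathcal M^0$, a number $\Delta$ with $B/\Delta\le X$, and an adaptive adversary producing $\eta$-gentle sequences with drift $\Delta$, such that for every policy, almost surely,*
$$\Phi(\mathcal M^t,\mathbf p^t)\ge\Delta\cdot\exp\big(c_\rho\sqrt{\log X}\big)\qquad\text{for infinitely many }t.$$

We first reduce the problem to a game on the template, and then construct a hard template.

### 5.1 Hiding a Forest

A *schedule* is a sequence of shocks $\mathbf s^0=\mathbf 0,\mathbf s^1,\dots,\mathbf s^T$ with $\|\mathbf s^t-\mathbf s^{t-1}\|_1\le1$. Fix a schedule and a threshold $0<\zeta\le1/|F|$. For a sequence $\mathbf Y^1,\dots,\mathbf Y^T\in\mathbb R^F$, define the *exposure time* $\tau(v)$ as follows.

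- For a root, it is the first $t$ with $s_v^t\ne0$.
- For a non-root, it is the first $t$ with $\mu_v|Y^t_{v^-}|>\zeta$.

If there is no such $t\le T$, put $\tau(v)=\infty$. The sequence is *blind* if $|Y_v^t|\le\zeta$ whenever $t\le\tau(v)$. Since $\mu_v\le1$, a blind sequence has $\tau(v)\ge\tau(v^-)+1$.

**Lemma 6.** *Let $\rho<1$, $\rho\neq 0$. Suppose that every blind sequence has $\operatorname{cost}(\mathbf Y^t,\mathbf s^t)\ge\Lambda$ for some $t$. Let $\varepsilon=\min_v\mu_v/(TQW^2)$. There are a market with $B\le(TW/(\varepsilon\zeta))^{O(1)}$ and an adaptive adversary with drift $\Delta=(1+O(|F|\zeta))\varepsilon$ such that for every policy, almost surely,*
$$\Phi(\mathcal M^t,\mathbf p^t)\ge\varepsilon\big(\Lambda-O(T/Q+|F|\zeta)\big)\qquad\text{for infinitely many }t.$$
*The sequences produced are $\eta$-gentle with $\eta=\Delta$.*

*Proof.* The zero sequence is blind, so $\Lambda\le T$. Put
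$$T_0=\lceil2W/\varepsilon\rceil,\qquad L=\Big\lceil\frac T\zeta\max_v\frac{D_v}{w_v}\Big\rceil,\qquad N=2(T_0+T)|F|L.$$
Let $\mathcal M^0$ be the replicated market. Its total budget $NW$ is within the stated bound. The adversary repeats the following *attack*, whose rounds we number $t=1-T_0,\dots,T$.

**The attack.** Draw a uniformly random map $\pi:F\to[N]$. Call the goods $(v,\pi(v))$ *true* and all others *decoys*. Write $y_v^t=p^t_{(v,\pi(v))}-1$ and $Y^t_v=D_vy_v^t/\varepsilon$.

For a set $A\subseteq F$ closed under taking parents, let $\mathcal M_A$ arise from $\mathcal M^0$ by funding the buyer between the true goods of $v^-$ and $v$, for each non-root $v\in A$. Thus $\mathcal M_F$ consists of the forest market and isolated decoys. We identify vectors indexed by $F$ with vectors supported on the true goods.

Put $A_t=\emptyset$ and $\mathbf s^t=\mathbf 0$ for $t\le0$. For $t\ge1$, obtain $A_t$ from $A_{t-1}$ by adding the roots with $s^t_v\ne0$, and the vertices $v$ with $v^-\in A_{t-1}$ and $\mu_v|Y^t_{v^-}|>\zeta$. Call round $t$ *quiet* if $|Y^t_v|\le\zeta$ for all $v\notin A_{t-1}$. As long as all rounds are quiet, $A_t=\{v:\tau(v)\le t\}$.

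In a quiet round, let $\chi_t=\min\{1,1+t/T_0\}$ and
$$\mathbf d^t=\mathbf S(\mathcal M_{A_t},\mathbf p^t)-\mathbf S(\mathcal M_F,\mathbf p^t).$$
The adversary takes the budgets of $(1-\chi_t)\mathcal M^0+\chi_t\mathcal M_F$ and adds $\varepsilon\mathbf s^t+\chi_t\mathbf d^t$ to the captive budgets. Spending is linear in the budgets, so the policy observes
$$\mathbf S(\mathcal M_{A_t},\mathbf p^t)+\varepsilon\mathbf s^t.\tag{5}$$
In the first round that is not quiet, the adversary leaves the market unchanged and ends the attack. After each attack it moves the budgets linearly back to $\mathcal M^0$, by at most $\varepsilon$ per round.

**Drift.** Consider a quiet round and a non-root $v\notin A_t$. Both $|Y_v^t|$ and $\mu_v|Y^t_{v^-}|$ are at most $\zeta$. By the choice of $\varepsilon$, the prices of both goods lie in $[1/2,3/2]$. In this range the spending of link buyer $v$ has partial derivatives $O(\kappa_v)$. Funding her therefore changes the spending vector by
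$$O\big(\kappa_v(|y^t_v|+|y^t_{v^-}|)\big)=O(\zeta\varepsilon).$$
Hence $\|\mathbf d^t\|_1=O(|F|\zeta\varepsilon)$.

The budgets of $\mathcal M^0$ and $\mathcal M_F$ are at $\ell_1$-distance at most $2W$. Apart from the terms $\chi_t\mathbf d^t$, the budgets thus move by at most $\varepsilon$ per round, which proves the drift bound. All captive budgets remain at least 1, which proves gentleness.

**Success of an attack.** Consider a fictitious run in which the policy is shown (5) in all $T_0+T$ rounds, quiet or not. It agrees with the real run up to and including the prices of the first round that is not quiet.

In the fictitious run, $\pi(v)$ is not used until $v$ enters $A_t$. So for $v\notin A_{t-1}$, it is uniform given the history and $\mathbf p^t$. Call the policy *lucky* if, for some $t$ and some $v\notin A_{t-1}$, the true good is among the $L$ goods $(v,\cdot)$ whose prices are farthest from 1, with ties broken by index. This has probability at most $(T_0+T)|F|L/N=1/2$. If the policy is not lucky, there are two cases.

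- *Some round is not quiet.* In the first such round, there is a vertex $v$ with $L$ decoys whose prices differ from 1 by more than $\varepsilon\zeta/D_v$. A decoy at price $p$ has misspending $w_v|p-1|$. So $\Phi\ge T\varepsilon\ge\Lambda\varepsilon$.
- *All rounds are quiet.* Then $\mathbf Y^1,\dots,\mathbf Y^T$ is blind, and some round $t$ has cost at least $\Lambda$. Lemma 2 with $\theta=T$ gives $\Phi\ge\varepsilon(\Lambda-O(T/Q))-\|\mathbf d^t\|_1$.

Thus each attack reaches the stated bound with probability at least $1/2$, conditionally on everything before it. Almost surely, infinitely many attacks do. ∎

**Remark.** The same argument gives small hard markets for $0<|\rho|<1$, if the initial budgets are hidden and one bad round suffices. Take $T$ paths with $0,\dots,T-1$ edges. Raise the shock on the path with $k$ edges from 0 to 1 in round $T-k$. In a blind sequence every leaf has $\tau\ge T$, so by (1) the cost in round $T$ is at least $\sum_{k<T}|\rho|^k-O(T^2/Q+T\zeta)$. With hidden budgets the attack can start in $\mathcal M_F$, so $T_0=0$. For any $\xi>0$, it then forces misspending $(1-\xi)\Delta/(1-|\rho|)$ with probability at least $1/2$. The numbers of goods, buyers and rounds are polynomial in $1/\xi$ and $1/(1-|\rho|)$.

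### 5.2 Sequential Exploration

A path is exposed in time equal to its depth. To slow the policy down, we give each fork a heavy and a light branch. Exposing the light branch requires a large price change at the fork. The policy cannot afford this change until it has explored the heavy branch, so the two exploration times add up.

*Proof of Theorem 5.* Let $\gamma=(1+|\rho|)/2>1$. Fix a constant $Q$ so large that $|g_v|\ge\gamma\mu_v$ in every template and the term $O(T/Q)$ in Lemma 6 is at most $T/16$. For a large integer $h$, put
$$T=2^h,\qquad\Lambda=T/4,\qquad\zeta=4^{-h},\qquad\mu=\frac{\zeta}{6\Lambda},\qquad\ell=\lceil\log_\gamma(3/\mu)\rceil=O(h).$$

Let $F_0$ be a single vertex. The tree $F_i$ starts with a path of $\ell$ edges, all of share 1, from its top vertex $u$ to a fork $f$. The fork has a child $u'$ of share $1-\mu$ and a child $u''$ of share $\mu$. Each child is the top of a copy of $F_{i-1}$.

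Take $F=F_h$, with shock $s^t=t$ at its root. The depth is $h(\ell+1)=O(h^2)$ and $|F|\le2^h(\ell+2)$. In particular $|F|\zeta\to0$ as $h\to\infty$.

Suppose, for a contradiction, that a blind sequence has cost below $\Lambda$ in every round. We show by induction on $i$ that the top vertex $u$ of every copy of $F_i$ satisfies
$$|Y_u^t|\le2\Lambda\qquad\text{for all }t\le T\text{ with }t<\tau(u)+2^i.\tag{6}$$
For $i=0$ this follows from blindness.

Let $i\ge1$, and first let $t<\tau(u)+2^{i-1}$. Since $\tau(u')\ge\tau(u)$, the induction hypothesis for $u'$ gives
$$(1-\mu)|Y_f^t|\le|g_{u'}Y_f^t|\le|Y^t_{u'}|+\Lambda\le3\Lambda.$$
Hence $\mu|Y_f^t|\le6\mu\Lambda=\zeta$ in all these rounds. This means that $\tau(u'')\ge\tau(u)+2^{i-1}$.

The induction hypothesis for $u''$ therefore covers all $t<\tau(u)+2^i$. For these rounds,
$$\mu|Y_f^t|\le|g_{u''}Y_f^t|\le|Y^t_{u''}|+\Lambda\le3\Lambda.$$
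Every edge on the path from $u$ to $f$ satisfies $\gamma|Y^t_{v^-}|\le|Y^t_v|+|Y^t_v-g_vY^t_{v^-}|$. Applying this $\ell$ times gives $|Y_u^t|\le\gamma^{-\ell}|Y_f^t|+\Lambda\le2\Lambda$, which proves (6).

The root has exposure time 1, so (6) gives $|Y^T_{\rm root}|\le T/2$. Its shock in round $T$ is $T$. The cost in that round is thus at least $T/2>\Lambda$, a contradiction.

Lemma 6 now yields misspending at least $2^{h-3}\Delta$ infinitely often, for large $h$. Both $W$ and $1/\varepsilon$ are $2^{O(h^2)}$, so $B/\Delta\le2^{Ch^2}$ for some $C=C(\rho)$. Also $\Delta\le\eta$ for large $h$, so the sequences are $\eta$-gentle. Taking $h=\lfloor\sqrt{(\log X)/C}\rfloor$ completes the proof. ∎

## References

1. Y. K. Cheung, M. Hoefer, P. Nakhe. Tracing equilibrium in dynamic markets via distributed adaptation. arXiv:1804.08017, 2018.
2. R. Cole, L. Fleischer. Fast-converging tatonnement algorithms for one-time and ongoing market problems. STOC 2008.
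3. R. Cole, L. Fleischer, A. Rastogi. Discrete price updates yield fast convergence in ongoing markets with finite warehouses. arXiv:1012.2124, 2010.
4. Y. K. Cheung, R. Cole, A. Rastogi. Tatonnement in ongoing markets of complementary goods. EC 2012. arXiv:1211.2268.
5. Y. K. Cheung, R. Cole, N. Devanur. Tatonnement beyond gross substitutes? Gradient descent to the rescue. STOC 2013.
6. R. Cole, Y. Tao. Balancing the robustness and convergence of tatonnement. arXiv:1908.00844, 2019.
7. H. Chen, C. Jiang, A. M.-C. So. Accelerated price adjustment for Fisher markets with exact recovery of competitive equilibrium. arXiv:2510.07759, 2025.
8. L. Madden, S. Becker, E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.
9. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput. 22(1), 1993.
10. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

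## A Missing Proofs

### A.1 Proof of Proposition 1

Consider one update in a fixed market, and mark new quantities by a prime. Put $r_j=z_j/w_j$ and $h=\max_j|r_j|$, and assume that $h$ is small. Then $p'_j=q_jp_j$ with $q_j=1+\lambda r_j$. Since $c\lambda=-\rho$ and $(1-c)\lambda=1$,
$$q_j^c=1-\rho r_j+O(r_j^2),\qquad\frac{S_jq_j^c}{w_jp'_j}=(1+r_j)q_j^{c-1}=1+O(r_j^2).$$

If a buyer with $b_i>0$ spent $b_{ij}$ on good $j$, she now spends $b_{ij}q_j^c/A_i$, where $A_i=\sum_k(b_{ik}/b_i)q_k^c$. Thus $S'_j/(S_jq_j^c)$ is an average of the numbers $1/A_i$. Each of them is within $|\rho|h+O(h^2)$ of 1, so $h'\le(|\rho|+O(h))h$.

Moreover,
$$\sum_j|S_j'-S_jq_j^c|\le\sum_ib_i|1-A_i|\le\sum_jS_j|q_j^c-1|.$$
Using $\Phi=\sum_jw_jp_j|r_j|$, we obtain
$$\Phi'\le\sum_jS_j|q_j^c-1|+\sum_j|S_jq_j^c-w_jp'_j|\le(|\rho|+O(h))\,\Phi.$$

Choose $h_0\le1$ so that both factors $|\rho|+O(h)$ are at most $\beta$ for $h\le h_0$, and let $\eta=(1-\beta)h_0/2$. Initially $h=0$. An update followed by an $\eta$-gentle change leaves $h\le\beta h_0+2\eta=h_0$, so the estimates apply in every round. As in [1], a budget change adds at most $\Delta$ to the misspending. Therefore
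$$\Phi(\mathcal M^t,\mathbf p^t)\le\beta\,\Phi(\mathcal M^{t-1},\mathbf p^{t-1})+\Delta,$$
and the claim follows. ∎

### A.2 Proof of Lemma 2

By rescaling $\mathbf s$, $\mathbf Y$ and $\theta$, we may assume $\varepsilon=1$. Put $\mathbf y=\mathbf p-\mathbf 1$. Sums over $x$ range over the children of $v$.

**The linearized market.** To first order, link buyer $v$ moves an amount $c\kappa_v(y_v-y_{v^-})$ of spending from $v^-$ to $v$. So the Jacobian of $\mathbf e$ at unit prices is $-J$, where
$$(J\mathbf y)_v=J_{vv}y_v+c\kappa_vy_{v^-}+\sum_xc\kappa_xy_x,\qquad J_{vv}=w_v-c\kappa_v-c\sum_x\kappa_x.$$
Define, from the leaves upwards,
$$D_v=J_{vv}-\sum_x\frac{c^2\kappa_x^2}{D_x},\qquad\text{and put}\qquad g_v=-\frac{c\kappa_v}{D_{v^-}}.$$

At a leaf, $D_v=(1+O(1/Q))\omega_v$. At any other vertex, $\sum_x\kappa_x=\omega_v$. If $D_x\ge\frac12\min\{1,1-c\}\,\omega_x$ for all children, then the sum in the definition of $D_v$ is $O(\omega_v/Q^2)$, and $D_v=(1-c+O(1/Q))\omega_v$. For large $Q$ this closes the induction, with constants independent of $F$. Since $-c/(1-c)=\rho$, the scales and gains are as stated.

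Let $r_v=Y_v-s_v$ at roots. Elsewhere let $r_v=Y_v-g_vY_{v^-}=D_vy_v+c\kappa_vy_{v^-}$. Substituting $y_x=(r_x-c\kappa_xy_v)/D_x$ gives
$$(J\mathbf y-\mathbf s)_v=r_v+\sum_x\frac{c\kappa_x}{D_x}r_x.$$
Each $x$ has one parent, and $|c\kappa_x/D_x|=O(Q^{-2})$. Hence
$$\|J\mathbf y-\mathbf s\|_1\ge(1-O(Q^{-2}))\operatorname{cost}(\mathbf Y,\mathbf s).\tag{7}$$

**Prices are close to 1.** We may assume $\|\mathbf e+\mathbf s\|_1\le\theta$, since otherwise there is nothing to prove. Then $\|\mathbf e\|_1\le2\theta\le1$. Captive budgets are at least 2, so $w_vp_v\ge1$ and $1/p_v\le W$.

The demand $\mathbf x_i(\mathbf p)$ of buyer $i$ is the gradient of $b_i\ln(\sum_k\alpha_{ik}p_k^c)^{1/c}$, which is concave because $c<1$. Therefore $\langle\mathbf y,\mathbf x_i(\mathbf p)-\mathbf x_i(\mathbf 1)\rangle\le0$. For the captive buyer of $v$, this inner product is at most $-y_v^2/p_v$. Summing over all buyers gives
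$$\sum_v\frac{y_v^2}{p_v}\le-\sum_v\frac{y_ve_v}{p_v}.$$
By Cauchy–Schwarz,
$$\sum_v\frac{y_v^2}{p_v}\le\sum_v\frac{e_v^2}{p_v}\le4W\theta^2\le\frac18.$$
This forces $p_v\le2$ for all $v$, and so $\|\mathbf y\|_\infty^2\le8W\theta^2\le1/4$.

**The linearization error.** For prices in $[1/2,3/2]$, the fractions in which a link buyer splits her budget have second derivatives $O(1)$, uniformly in her coefficients. The link budgets sum to at most $W$, and all other terms of $\mathbf e$ are affine. Thus
$$\|\mathbf e+J\mathbf y\|_1=O(W\|\mathbf y\|_\infty^2)=O(W^2\theta^2)=O(\theta/Q).$$
Together with (7), this proves the lemma. ∎

### A.3 Proof of Lemma 4

Take $q$ independent copies of $\sigma$, also independent of $\pi$, as the columns of an $N\times q$ matrix $Z$. Let $m(Z)$ be the number of distinct matrices obtained by permuting the rows of $Z$. There are at most $(N+1)^{2^q}$ multisets of rows, so
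$$qH(\sigma)=H(Z)\le2^q\log(N+1)+\mathbb E\log m(Z).$$
Exactly $N!/m(Z)$ permutations are consistent with a given pair $(Z,\pi Z)$. Hence
$$H(\pi)=H(\pi\mid Z)\le H(\pi Z\mid Z)+\log N!-\mathbb E\log m(Z).$$
Finally, $H(\pi Z\mid Z)\le qH(\pi\sigma\mid\sigma)$ by subadditivity. Adding the two displayed inequalities and dividing by $q$ gives the claim. ∎
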